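\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Weak Signal Regression for Arbitrarily Correlated Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Prediction is studied in linear regression with independent weak effects and an
arbitrary design. When each standardized effect has scale at most $a$ times the
noise standard deviation, the best polynomial of degree $D\le 1/(Ca^2)$ in the
response attains the Bayes risk up to a factor $1+(Ca^2D)^D$. The constant $C$ is
absolute: it does not depend on the dimensions, the sparsity or the correlations.
For each fixed small $a$ this gives a polynomial time estimator within a factor
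$1+e^{-c/a^2}$ of the optimum. Under the learning with errors assumption, no
polynomial time estimator improves on $1+e^{-\pi^2/a^2}$ for all designs. The
worst case price of efficient computation is therefore $\exp\{-\Theta(1/a^2)\}$.
\end{abstract}

\keywords{Bayes risk; Computational gap; Fisher information; Overcrowding;
Prediction; Weak signals.}

\maketitle

\section{Introduction}

In genetic studies, spectroscopy and imaging, a response is often driven by many
predictors that are strongly correlated and individually weak. Vasiliu, Dey and
Dryden (2014) proposed penalized Euclidean distance regression with this situation
in view. They treat the standardized predictors as points on a hypersphere, call a
tight cluster of such points \emph{overcrowding}, and report good simulated
performance when the design is correlated and the signal is weak. Their recovery
theorem assumes restricted eigenvalue conditions, and so leaves a question open.
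If the effects are weak, how close can a tractable method come to the best possible
predictor when nothing is assumed about overcrowding?

With a prior on the coefficients, the best predictor is the posterior mean. Message
passing attains its risk in certain regimes for designs with independent entries
(Barbier et al., 2019) and for rotationally invariant designs at low signal
strength (Li et al., 2024). Celentano and Montanari (2022) and Tan et al.\ (2026)
study the limits of convex penalties for these two kinds of design. Ridge regression
is known to do well for weak signals in the sequence model (Guo et al., 2024) and
with random predictors (Shen and Xiu, 2025). For a deterministic design, the posterior
can be approximated under a mean field condition (Mukherjee and Sen, 2022). It can
be sampled under restricted isometry (Kumar et al., 2025) or under spectral
conditions (Eldan et al., 2022; Montanari and Wu, 2024; Guo et al., 2026), and
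Mikulincer and Sohn (2025) allow one outlying eigenvalue. At a fixed effect size, all
of these results restrict the design.

We answer the question for every design. Let $a$ be the scale of a single effect in
units of the noise. For each fixed $a$ below an absolute constant, an explicit
polynomial time estimator has relative excess risk at most $e^{-c/a^2}$. Under a standard
cryptographic assumption, every polynomial time estimator has relative excess risk
at least $e^{-\pi^2/a^2}$ on some designs. The gap between efficient and optimal
prediction is thus smaller than every power of $a$, yet it is positive however weak
the effects are. Only the individual effects need to be weak. The total signal, the
ratio $p/n$ and the largest eigenvalue of the design may be arbitrarily large.

Our estimator is the best polynomial of a given degree. Schramm and Wein (2022)
introduced its risk as a benchmark for efficient estimation, and Montanari and Wein
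(2025) identified that risk in a rank one matrix model. The proof of the upper bound
combines the classical method of majorants with Lindeberg replacement. The replacement
step rests on the low signal expansion of mutual information (Guo et al., 2005), and
it is carried out in the greedy order used for $D$-optimal design by Wynn (1970). The
lower bound uses the near uniformity of a Gaussian modulo a lattice (Micciancio and
Regev, 2007). Song et al.\ (2021) and Gupte et al.\ (2024) gave earlier reductions from lattice
problems to regression problems.

\section{Polynomial prediction}

\subsection{Notation}
Let $X$ be an $n\times p$ matrix whose columns satisfy $\|X_j\|\le1$. We observe
\[
Y=\mu+\sigma\epsilon,\qquad \mu=X\beta^*,\qquad \epsilon\sim N(0,I_n),
\]
where $\beta_1^*,\ldots,\beta_p^*,\epsilon$ are independent. The value of $\sigma$ and the
laws of the coefficients are known, and these laws need not be identical. We say that
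the effects have \emph{scale at most $a$} if
\begin{equation}\label{weak}
\E|\beta_j^*-\E\beta_j^*|^k\le\sqrt{k!}\,(a\sigma)^{k-2}\Var(\beta_j^*)
\qquad\text{for all $j$ and all integers $k\ge3$.}
\end{equation}
This holds if $|\beta_j^*-\E\beta_j^*|\le a\sigma$. It also holds for the spike and
slab prior $(1-q)\delta_0+qN(0,a^2\sigma^2)$, for every $q$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\preceq$ is the
semidefinite order. The letters $c$ and $C$ denote positive absolute constants that may
change from line to line.

\subsection{The objective function}
The risk of an estimator is $\E\|\hat\mu-\mu\|^2$, averaged over $\beta^*$ and
$\epsilon$ with $X$ fixed. Write
\[
R=\E\|\E(\mu\mid Y)-\mu\|^2,\qquad
R_D=\min_{\deg P\le D}\E\|P(Y)-\mu\|^2,
\]
where $P:\R^n\to\R^n$ is a polynomial map, and let $\hat\mu_D$ be the minimizer. No
estimator has risk below the Bayes risk $R$. The estimator $\hat\mu_1$ is the ridge fit
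with penalty $\sigma^2\sum_j(\beta_j-\E\beta_j^*)^2/\Var(\beta_j^*)$.

\subsection{Standardizing the model}
Subtract $\E Y$, divide by $\sigma$ and discard any constant coefficients. With
$x_j=aX_j$ and $b_j=(\beta_j^*-\E\beta_j^*)/(a\sigma)$, the model becomes
\begin{equation}\label{stand}
\begin{gathered}
Y=\mu+\epsilon,\qquad \mu=\sum_jb_jx_j,\qquad \|x_j\|\le a,\\
\E b_j=0,\qquad v_j=\E b_j^2>0,\qquad \E|b_j|^k\le\sqrt{k!}\,v_j\quad(k\ge2).
\end{gathered}
\end{equation}
Since $v_j^2\le\E b_j^4$, we have $v_j\le5$. For a set $T$ of indices put
\[
A_T=\sum_{j\in T}v_jx_jx_j^\top,\qquad A=A_{\{1,\ldots,p\}},\qquad
d=\tr\{A(I+A)^{-1}\}.
\]
The effective dimension $d$ equals $R_1$. Overcrowding produces large eigenvalues of $A$.

For a random vector $Z$ with density $f$, write $h(Z)$ for its entropy,
$s_Z=-\nabla\log f$ for its score and $J(Z)=\E\,s_Z(Z)s_Z(Z)^\top$ for its Fisher
information. We use these only for $Z=Z_0+N$, where $N\sim N(0,\Gamma)$ is
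nondegenerate and $Z_0$ is independent of $N$ with finite moments. Suppose that $Z,V,W$ are
independent, $V$ has finite moments and $W$ is a centred Gaussian vector. The following
facts are standard; see Dembo et al.\ (1991).
\begin{enumerate}
\item[(F1)] $s_Z(Z)=\Gamma^{-1}\E(N\mid Z)$, and hence $J(Z)\preceq\Gamma^{-1}$.
\item[(F2)] $s_{Z+V}(Z+V)=\E\{s_Z(Z)\mid Z+V\}$, and hence $J(Z+V)\preceq J(Z)$.
\item[(F3)] $\frac{d}{dt}h(Z+\sqrt t\,W)=\frac12\tr\{J(Z+\sqrt t\,W)\Cov W\}$, and
hence $h(Z+W)-h(Z)\le\frac12\tr\{J(Z)\Cov W\}$.
\item[(F4)] $0\le h(Z+V+W)-h(Z+V)\le h(Z+W)-h(Z)$.
\item[(F5)] $h(Z)\le\frac12\log\det(2\pi e\Cov Z)$.
\end{enumerate}
By (F1) the Bayes estimator is $Y-s_Y(Y)$, so our task is to approximate the score.

\section{Theoretical Results}

Sections \ref{sec:mod} and \ref{sec:arb} concern the standardized model (\ref{stand}).
All proofs are in the Appendix.

\subsection{Moderate overcrowding}\label{sec:mod}
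We first allow the signal covariance to exceed the noise covariance by a factor that is
exponentially large in $1/a^2$.

\begin{theorem}\label{moderate}
There are constants $c,C$ with the following property. Let $a\le c$ and $Z=\mu+N$, where
$N\sim N(0,\Gamma)$ is independent of $\mu$ and $\Gamma\succeq I/2$. Suppose that
$\Sigma=\Gamma+A$ satisfies $\Sigma\preceq e^{c/a^2}\Gamma$. Then
\begin{enumerate}
\item[(i)] $J(Z)\preceq C\Sigma^{-1}$;
\item[(ii)] for each integer $1\le D\le c/a^2$ there is a polynomial map $P$ of degree at most
$D$ such that $r=s_Z(Z)-P(Z)$ satisfies
\[
\E\,rr^\top\preceq\{(Ca^2D)^D+e^{-c/a^2}\}\,\Sigma^{-1}A\Sigma^{-1}.
\]
\end{enumerate}
\end{theorem}

The proof compares two ways of moving the law of $Z$, translation and exponential
tilting. The mean of a function that is orthogonal to polynomials hardly changes under
tilting. A differential identity shows that it then hardly changes under translation,
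which means that the function is nearly orthogonal to the score.

\subsection{Arbitrary overcrowding}\label{sec:arb}
Every design meets the condition of Theorem \ref{moderate} after we add artificial noise
with covariance $\eta A$, for a suitable $\eta$ that is exponentially small in $1/a^2$.
In crowded directions this may be far larger than the original noise. We shall show that
it nevertheless changes the entropy very little.

Given a matrix $\Gamma\succeq I$ and an index set $T$, define the \emph{greedy order}
as follows. Choose the remaining $j\in T$ for which $x_j^\top\Gamma^{-1}x_j$ is largest,
and call this value $\kappa_j$. Replace $\Gamma$ by $\Gamma+v_jx_jx_j^\top$ and repeat.
The values $\kappa_j$ are nonincreasing along this order.

\begin{lemma}\label{greedy}
If $a^2\le1/5$, then $\sum_{j\in T:\,\kappa_j>y}v_j\le Cd/y$ for every $y>0$.
\end{lemma}

This leads to an entropic central limit theorem, in the sense of Barron (1986), whose
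error is governed by the effective dimension and involves no condition number.

\begin{result}\label{clt}
Let $a\le c$ and $Z=N+\sum_{j\in T}b_jx_j$, where $N\sim N(0,\Gamma)$ is independent of
the $b_j$ and $\Gamma\succeq I$. If $x_j^\top\Gamma^{-1}x_j\le\kappa\le c$ for all
$j\in T$, then
\[
h(Z)\ge\tfrac12\log\det\{2\pi e(\Gamma+A_T)\}-C\sqrt\kappa\,d .
\]
\end{result}

Applying Theorem \ref{moderate} to the first predictors in the greedy order, and Result
\ref{clt} to the others, gives the estimate that we need.

\begin{lemma}\label{smooth}
Let $a\le c$ and $e^{-c/a^2}\le\eta\le c$. If $W\sim N(0,\eta A)$ is independent of $Y$,
then $h(Y+W)-h(Y)\le C\eta d$.
\end{lemma}

\subsection{Oracle Property}
The main result compares $\hat\mu_D$ with the Bayes estimator.

\begin{theorem}\label{oracle}
There is an absolute constant $C_0$ with the following property. For every $n$ and $p$,
every design with $\|X_j\|\le1$, all independent effects of scale at most $a$, and every
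integer $D\ge1$ with $C_0a^2D\le1$,
\[
R_D\le\{1+(C_0a^2D)^D\}\,R .
\]
\end{theorem}

Taking $D=\lfloor1/(eC_0a^2)\rfloor$, and computing $\hat\mu_D$ as in Section
\ref{sec:alg}, we obtain the following.

\begin{corollary}\label{cor}
For each fixed $a\le c$, a deterministic polynomial time estimator has risk at most
$(1+e^{-c/a^2})R$ for every design and every prior as in Theorem \ref{oracle}.
\end{corollary}

\subsection{Limits of efficient prediction}\label{sec:low}
In this subsection $a\le1/2$ is a fixed positive rational number, $\sigma=1/(2a)$, and the
$\beta_j^*$ are uniform on $\{0,1\}$. These effects have scale at most $a$. A single
cluster of identical predictors already shows that raising the degree cannot remove the
exponential term.

\begin{result}\label{floor}
If $n=1$ and $X_1=\cdots=X_p=1$, then $\liminf_{p\to\infty}R_D/R>1+e^{-\pi^2/a^2}$ for
every fixed $D\ge1$.
\end{result}

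Here $\mu$ is an integer, and the Bayes estimator uses a small periodic correction that
polynomials miss. In high dimensions a second group of predictors can hide the phase of
this correction. We use the following form of the learning with errors assumption.

\medskip
\noindent\textbf{Assumption (LWE).} There is an efficiently computable, polynomially
bounded integer sequence $q=q(m)$ with the following property. Let $n=m^2$, let the
entries of $B\in\R^{n\times m}$ and $w\in\R^m$ be independent and uniform on
$\{0,\ldots,q-1\}$, and let $e_0\sim N(0,I_n/4)$ be independent of them. Then every
randomized polynomial time test has advantage $o(1)$ in distinguishing
$(B,\,Bw/q+e_0\bmod1)$ from $(B,u)$, where $u$ is uniform on $[0,1)^n$ and independent of $B$.
\medskip

Regev (2009) derives such hardness from the worst case quantum hardness of approximating
lattice problems within polynomial factors. He uses less noise, which only makes the
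testing problem easier. As usual, real numbers are represented to polynomially many bits.

\begin{theorem}\label{hard}
Assume (LWE). For every randomized polynomial time estimator $\hat\mu(X,Y)$ there are
arbitrarily large rational designs with $\|X_j\|\le1$ for which
\[
\E\|\hat\mu-\mu\|^2\ge(1+e^{-\pi^2/a^2})\,R .
\]
\end{theorem}

The response in Theorem \ref{hard} is drawn from the model itself. Thus Corollary
\ref{cor} is optimal up to the constant in the exponent.

\section{Numerical Implementation}\label{sec:alg}

We return to the original units. Let $\phi(y)$ list the monomials of degree at most $D$,
and let $\nabla\phi$ be its Jacobian matrix. Gaussian integration by parts reduces the
normal equations to three steps.
\begin{enumerate}
\item Expand $\exp(\sigma^2\|u\|^2/2)\prod_j\E\exp(\beta_j^*X_j^\top u)$ to degree $2D$
in $u$. This gives the moments of $Y$ up to order $2D$.
\item From these moments form $\E\nabla\phi(Y)$ and the positive definite matrix
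$\E\,\phi(Y)\phi(Y)^\top$.
\item Output
$\hat\mu_D=Y-\sigma^2\{\E\nabla\phi(Y)\}^\top\{\E\,\phi(Y)\phi(Y)^\top\}^{-1}\phi(Y)$.
\end{enumerate}
The prior enters only through its first $2D$ moments, which are part of the input. The
cost is $p(n+1)^{O(D)}$ arithmetic operations. For rational inputs and fixed $D$ the
calculation is exact and takes polynomial time.

\section{Applications}

\noindent\textit{Example 1.} Condition (\ref{weak}) holds for every mixture of centred
normal laws with standard deviations in $[0,a\sigma]$, because
$\E|N(0,1)|^k\le\sqrt{k!}$. An independent Gaussian component of any variance may also be
added to each coefficient. Such a component is a sum of weak effects attached to copies of
the same column, and $p$ does not appear in Theorem \ref{oracle}.

\medskip
\noindent\textit{Example 2.} With $D=1$, Theorem \ref{oracle} says that ridge regression is
within a factor $1+C_0a^2$ of the Bayes risk on every design. For independent weak effects,
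no grouping or sparsity penalty, however it is tuned, can improve its prediction risk by more
than this factor.

\medskip
The constants have not been optimized, and we make no claim for the larger effects in the
simulations of Vasiliu et al.\ (2014). The results concern prediction at the design
points. Variable selection and the estimation of an unknown prior are not treated.

\section*{Appendix A: Proofs}

\begin{proof}[Proof of Theorem \ref{moderate}]
Multiplying $Z$ by $\Gamma^{-1/2}$ replaces $a$ by at most $\sqrt2a$ and preserves the form
of both conclusions. We may therefore take $\Gamma=I$, so that $Z=Y$ and $\Sigma=I+A$. Fix
$D\ge0$ and a real function $F$ such that $\E F(Y)^2=1$ and $F(Y)$ is orthogonal to all
polynomials in $Y$ of degree at most $D$. We shall bound
$\E\{F(Y)s_Y(Y)\}=\E\{F(Y)\epsilon\}$.

\smallskip
\emph{Step 1: generating functions.}
Let $M_j(t)=\E e^{tb_j}$ and $\psi_j=\log M_j$. By (\ref{stand}) and the inequality
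$(i+l)!\le2^{i+l}i!\,l!$, for complex $|t|\le1/4$ we have
\begin{equation}\label{mgf}
\begin{gathered}
|M_j(t)-1|\le v_j/12\le1/2,\qquad |\psi_j(t)|\le v_j,\\
|M_j^{(l)}(t)|\le Cv_j2^{l/2}\sqrt{l!}\qquad(l\ge1).
\end{gathered}
\end{equation}
Put $u_j=\Sigma^{-1/2}x_j$, and let $U$ have columns $\sqrt{v_j}\,u_j$. Then $\|u_j\|\le a$
and $UU^\top=I-\Sigma^{-1}$, so $\|U\|\le1$. For $\theta,z,w\in\R^n$ write
$t_j=u_j^\top\theta$ and $\gamma(w)=\exp(w^\top\epsilon-w^\top w/2)$, and define
\begin{align*}
\ell(\theta)&=\prod_je^{t_jb_j-\psi_j(t_j)},&
G(\theta,z)&=\E\{F(Y)\,\ell(\theta)\,\gamma(z+\Sigma^{-1/2}\theta)\},\\
\ell_j(\theta)&=\frac{b_j-\psi_j'(t_j)}{\sqrt{v_j}}\,\ell(\theta),&
H_j(\theta,z)&=\E\{F(Y)\,\ell_j(\theta)\,\gamma(z+\Sigma^{-1/2}\theta)\}.
\end{align*}
Thus $G(\theta,z)$ is the mean of $F(Y+z)$ under the law tilted by
$\exp(\theta^\top\Sigma^{-1/2}Y)$. Let
\[
H=(H_j)_{j\le p},\qquad K=\Sigma^{1/2}\nabla_zG,\qquad \Xi=H-U^\top K .
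\]
For a scalar or vector function $f(\theta,z)$, let $[f]_{m,k}$ be the Euclidean norm of the
full array $\nabla_\theta^m\nabla_z^kf(0,0)$, and put $g_{m,k}=[K]_{m,k}+[H]_{m,k}$. The
orthogonality of $F$ and the inequality $\Sigma\succeq I$ give, respectively,
\begin{equation}\label{bdry}
[G]_{m+1,0}=0\quad(m<D),\qquad [G]_{m+1,k}\le g_{m+1,k-1}\quad(k\ge1).
\end{equation}

\smallskip
\emph{Step 2: two identities.}
Differentiation in $\theta$ gives
\begin{equation}\label{id1}
\nabla_\theta G=UH+\Sigma^{-1}K=K+U\Xi .
\end{equation}
Since $H=U^\top K+\Xi$, it follows that
\begin{equation}\label{rec1}
g_{m,k}\le2[G]_{m+1,k}+3[\Xi]_{m,k}.
\end{equation}
Next, work under the tilted law and let $b'$ be an independent copy of $b_j$. The vector
$Y+z+b'x_j$ is symmetric in $b_j$ and $b'$, so $(b_j-b')F(Y+z+b'x_j)$ has mean zero.
Writing $\E'$ for the average over $b'$, we obtain
\[
\sqrt{v_j}\,\E'H_j(\theta,z+b'x_j)=\E'\bigl[\{b'-\psi_j'(t_j)\}\,G(\theta,z+b'x_j)\bigr].
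\]
Put $\partial_j=x_j^\top\nabla_z$, so that $\sqrt{v_j}\,\partial_jG=(U^\top K)_j$. Taylor
expansion in $b'$ turns the last identity into
\begin{equation}\label{id2}
\Phi_j(t_j,\partial_j)H_j=\tilde\Phi_j(t_j,\partial_j)(U^\top K)_j,
\end{equation}
where
\[
\Phi_j(t,y)=\frac{M_j(t+y)}{M_j(t)},\qquad
\tilde\Phi_j(t,y)=\frac{1}{v_jy}\,\frac{\partial\Phi_j}{\partial t}(t,y).
\]
Both series have constant term $1$. By (\ref{mgf}) and Cauchy's estimate, their coefficients
of $t^iy^l$ are at most $C^{i+l}/\sqrt{l!}$ in modulus.

To justify the expansion, note that by the Cauchy--Schwarz inequality $G$ and $H_j$ are
holomorphic and $O(e^{\|z\|^2})$ for small complex $\theta$ and all complex $z$. Hence
$\partial_j^lG$ and $\partial_j^lH_j$ are $O\{(Ca)^l\sqrt{l!}\}$ near the origin, with implied
constants that may depend on the model but not on $l$. Also $\E'|b'|^l\le C^l\sqrt{l!}$. For
small $a$ the expectations above therefore exist, and the series converge uniformly in a
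complex neighbourhood of the origin.

For scalar $f$ we have $[\partial_jf]_{m,k}\le a[f]_{m,k+1}$ and
$[t_jf]_{m,k}\le am[f]_{m-1,k}$. Isolating the constant terms in (\ref{id2}), and taking the
Euclidean norm over $j$, gives
\begin{equation}\label{rec2}
[\Xi]_{m,k}\le\sum_{\substack{0\le i\le m,\ l\ge0\\ i+l\ge1}}
(C_1a)^{i+l}\,m^i\,\frac{g_{m-i,k+l}}{\sqrt{l!}}
\end{equation}
for an absolute constant $C_1\ge1$.

\smallskip
\emph{Step 3: a preliminary bound.}
We claim that
\begin{equation}\label{prior0}
[G]_{m,k}+[H]_{m,k}\le C^{m+k+1}\sqrt{m!\,k!}\qquad(m+1\le c/a^2,\ k\ge0).
\end{equation}
Consider a matrix valued power series $S(\theta,\theta')$. Represent its part of bidegree
$(i,l)$ by a matrix $S_{il}$, adjoining the indices of $\theta^{\otimes i}$ to the row index
and those of $\theta'^{\otimes l}$ to the column index, and symmetrizing within each of these
two groups. Define $\|S\|_{(y)}=\sum_{i,l}y^{i+l}\|S_{il}\|$. Symmetrization is an orthogonal
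projection, so this norm is submultiplicative under Kronecker products. In particular
$\|e^S\|_{(y)}\le\exp\|S\|_{(y)}$ for scalar $S$.

With $t_j'=u_j^\top\theta'$, independence gives
\begin{align*}
\E\,\ell(\theta)\ell(\theta')&=e^{\Psi},\\
\E\,\ell_j(\theta)\ell_{j'}(\theta')&=e^{\Psi}\bigl\{\delta_{jj'}v_j^{-1}\psi_j''(t_j+t_j')
+q_j(\theta,\theta')\,q_{j'}(\theta',\theta)\bigr\},
\end{align*}
where
\[
\Psi=\sum_j\{\psi_j(t_j+t_j')-\psi_j(t_j)-\psi_j(t_j')\},\qquad
q_j(\theta,\theta')=\frac{\psi_j'(t_j+t_j')-\psi_j'(t_j)}{\sqrt{v_j}} .
\]
For $i\ge1$, the matrix $U_i$ with columns $\sqrt{v_j}\,u_j^{\otimes i}$ has norm at most
$a^{i-1}$. Indeed, for a unit tensor $T$ viewed as an $n\times n^{i-1}$ matrix,
\[
\sum_jv_j\langle T,u_j^{\otimes i}\rangle^2\le a^{2i-2}\sum_jv_j\|T^\top u_j\|^2\le a^{2i-2}.
\]
By (\ref{mgf}), the $k$th Taylor coefficient of $\psi_j$ is at most $4^kv_j$ in modulus.
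For $1\le y\le c/a$ this gives three bounds.
\begin{itemize}
\item $\Psi_{il}$ vanishes unless $i,l\ge1$. It then equals $U_i\Lambda U_l^\top$, with
$\Lambda$ diagonal and $\|\Lambda\|\le C^{i+l}$. Thus $\|\Psi\|_{(y)}\le Cy^2$.
\item For the column $q=(q_j)$, the matrix $q_{il}$ vanishes unless $l\ge1$. It is then a
block diagonal matrix of norm at most $C^{i+l}a^i$, multiplied by $U_l^\top$. Thus
$\|q\|_{(y)}\le Cy$, and the same bound holds for the row $q(\theta',\theta)^\top$.
\item The diagonal matrix with entries $v_j^{-1}\psi_j''(t_j+t_j')$ has block diagonal
coefficients of norm at most $C(Ca)^{i+l}$. Its $\|\cdot\|_{(y)}$ norm is at most $C$.
\end{itemize}
The random arrays $\nabla^m\ell(0)$ and $(\nabla^m\ell_j(0))_{j\le p}$ therefore have second
moment matrices of norm at most $(m!)^2y^{-2m}Cy^2e^{Cy^2}$. For $y^2=m+1$ this is at most
$C^{m+1}m!$. The array $\nabla^k\gamma(0)$ is independent of them, and its second moment
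matrix has norm $k!$ because $\E\gamma(w)\gamma(w')=e^{w^\top w'}$.

Every random vector $V$ satisfies $\|\E\{F(Y)V\}\|^2\le\|\E VV^\top\|$. This proves
(\ref{prior0}) for derivatives in the variables $\theta$ and $w=z+\Sigma^{-1/2}\theta$.
On returning to $(\theta,z)$, the chain rule produces $2^m$ terms of orders $(m-i,k+i)$. Since
$\|\Sigma^{-1/2}\|\le1$ and $(m-i)!\,(k+i)!\le2^{m+k}m!\,k!$, the claim follows. Increasing
$C_1$ if necessary, we deduce that for $m+2\le c/a^2$,
\begin{equation}\label{prior}
[G]_{m+1,0}\le C_1^{m+1}\sqrt{m!},\qquad
g_{m,k}\le\|\Sigma\|^{1/2}C_1^{m+k+1}\sqrt{m!\,k!}.
\end{equation}

\smallskip
\emph{Step 4: a maximum principle.}
Set
\[
\omega=\frac1{400C_1a},\qquad L=\Bigl\lfloor\frac{\omega^2}{8C_1^2}\Bigr\rfloor,\qquad
\tau=C_1\|\Sigma\|^{1/2}2^{-L}.
\]
Take $C_1$ large enough that (\ref{prior}) applies for all $m<L$. Then take the constant $c$ in the
theorem small enough that $D<L$ and $100\tau^2\le e^{-c/a^2}$. Define
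\[
w_{m,k}=\omega^m(8\omega)^k,\qquad g^*=\max_{m+k<L}g_{m,k}/w_{m,k}.
\]
Fix $m+k<L$ and consider a term of (\ref{rec2}), with $m'=m-i$ and $k'=k+l$. If $m'+k'<L$, then
$g_{m',k'}\le g^*w_{m',k'}$. Otherwise we use (\ref{prior}), $k'!/l!\le2^{k'}k!$ and
$C_1\sqrt{2L}\le\omega/2$ to obtain
\[
g_{m',k'}/\sqrt{l!}\le C_1\|\Sigma\|^{1/2}(C_1\sqrt{2L})^{m'+k'}\le\tau\,w_{m',k'}.
\]
Both $C_1aL/\omega$ and $8C_1a\omega$ are at most $1/50$, and so
\begin{equation}\label{xi}
[\Xi]_{m,k}\le(g^*+\tau)\,w_{m,k}\sum_{i+l\ge1}50^{-i-l}\le\tfrac1{12}(g^*+\tau)\,w_{m,k}.
\end{equation}
If $k\ge1$, then (\ref{bdry}) gives $2[G]_{m+1,k}\le g^*w_{m,k}/4$. If $k=0$, then
(\ref{bdry}) and (\ref{prior}) give
\[
2[G]_{m+1,0}\le\varepsilon_D\,w_{m,0},\qquad\text{where}\quad
\varepsilon_m=2C_1(C_1/\omega)^m\sqrt{m!},
\]
because $\varepsilon_m$ is nonincreasing for $m<L$. Now (\ref{rec1}) yields
$g^*\le g^*/4+\varepsilon_D+(g^*+\tau)/4$, and hence $g^*\le2\varepsilon_D+\tau$.

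\smallskip
\emph{Step 5: conclusion.}
We have $K(0,0)=\Sigma^{1/2}\E\{F(Y)s_Y(Y)\}$. For $D=0$ its norm is at most $g^*\le C$, for
every centred $F$ of unit norm. The score is centred, so (i) follows.

For $D\ge1$, (\ref{bdry}) and (\ref{id1}) give $K(0,0)=-U\Xi(0,0)$. By (\ref{xi}), for every
$x\in\R^n$,
\[
\bigl[x^\top\E\{F(Y)s_Y(Y)\}\bigr]^2\le(\varepsilon_D+\tau)^2\,x^\top\Sigma^{-1}A\Sigma^{-1}x .
\]
Let $P(Y)$ be the orthogonal projection of the score on the polynomials of degree at most $D$.
If $x^\top r$ is not zero, take $F(Y)$ proportional to it; the left side is then
$\E(x^\top r)^2$. Since $2\varepsilon_D^2\le(Ca^2D)^D$, this proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{greedy}]
The set $T'=\{j:y<\kappa_j\le2y\}$ is consecutive in the greedy order. Suppose that it is
nonempty, and let $\Gamma'$ be the current matrix when it begins. Put
$Q=\Gamma'^{-1/2}A_{T'}\Gamma'^{-1/2}$ and $m=y\sum_{j\in T'}v_j$. The greedy rule gives
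$x_j^\top\Gamma'^{-1}x_j\le2y$ for $j\in T'$, so $\tr Q\le2m$. Since $v_j\kappa_j\le1$, the
formula for a rank one update of a determinant gives
\[
\log\det(I+Q)=\sum_{j\in T'}\log(1+v_j\kappa_j)\ge m/2 .
\]
The matrix $Q$ has the same eigenvalues as $A_{T'}^{1/2}\Gamma'^{-1}A_{T'}^{1/2}\preceq A$,
so $\tr\{Q(I+Q)^{-1}\}\le d$. Applying $\log(1+t)\le t/8+Ct/(1+t)$ to these eigenvalues gives
$m/2\le m/4+Cd$. Thus $\sum_{j\in T'}v_j\le Cd/y$. Sum this bound over $y,2y,4y,\ldots$.
\end{proof}

\begin{proof}[Proof of Result \ref{clt}]
We first treat a single replacement. Let $Z'=Z_0+N'$, where $N'\sim N(0,\Gamma')$ is independent
of $Z_0$. Let $b$ be independent of both and satisfy (\ref{stand}), with variance $v$ and cumulant
generating function $\psi$. Let $\tilde b\sim N(0,v)$ also be independent. We claim that if
$\kappa'=x^\top\Gamma'^{-1}x\le c$, then
\begin{equation}\label{one}
h(Z'+bx)\ge h(Z'+\tilde bx)-Cv\kappa'^{3/2}.
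\end{equation}
Put $\xi=x^\top\Gamma'^{-1}N'\sim N(0,\kappa')$ and
$\zeta=x^\top s_{Z'}(Z')=\E(\xi\mid Z')$. By (F3),
\[
h(Z'+\tilde bx)-h(Z')\le v\,\E\zeta^2/2 .
\]
On the other hand, $h(Z'+bx)-h(Z')$ is the mutual information between $b$ and $Z'+bx$. The
relative entropy of any law $\nu$ with respect to the law of $b$ is at least
$t\int b\,d\nu-\psi(t)$, for every real $t$. Apply this to the conditional law of $b$, with
$t=x^\top s_{Z'}(Z'+bx)$, and then remove the shift $bx$ by a Gaussian change of measure. This gives
\[
h(Z'+bx)-h(Z')\ge\E\bigl[\{b\zeta-\psi(\zeta)\}\lambda\bigr],\qquad
\lambda=\exp(b\xi-b^2\kappa'/2).
\]
For fixed $b$, the $L^2$ norm of $\lambda-1-b\xi$ is at most $b^2\kappa'e^{b^2\kappa'/2}$.
Using (\ref{stand}) and $\E\zeta\xi=\E\zeta^2\le\kappa'$, we obtain
\[
\E(b\zeta\lambda)\ge v\,\E\zeta^2-Cv\kappa'^{3/2},\qquad
\|\E(\lambda\mid\xi)-1\|_{L^2}\le C\kappa'.
\]
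Condition (\ref{stand}) also gives $\psi(t)\le vt^2/2+Cv|t|^3e^{t^2}$. By Jensen's inequality,
the $L^2$ norms of $\zeta^2$ and $|\zeta|^3e^{\zeta^2}$ are at most $C\kappa'$ and
$C\kappa'^{3/2}$. Hence $\E\{\psi(\zeta)\lambda\}\le v\,\E\zeta^2/2+Cv\kappa'^{3/2}$, and
(\ref{one}) follows.

Now replace the $b_j$, $j\in T$, by Gaussian variables in the greedy order, absorbing each new
Gaussian term into the noise. By (\ref{one}) and Lemma \ref{greedy}, the total increase in
entropy is at most
\[
C\sum_{j\in T}v_j\kappa_j^{3/2}
=\tfrac32C\int_0^\kappa y^{1/2}\sum_{j:\,\kappa_j>y}v_j\,dy\le C'\sqrt\kappa\,d ,
\]
where $C'$ is absolute. The final vector is $N(0,\Gamma+A_T)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{smooth}]
Order all the indices greedily, starting from $\Gamma=I$. Let $S=\{j:\kappa_j>\eta^3\}$ and let
$T$ be its complement. By Lemma \ref{greedy} and the greedy rule,
\begin{equation}\label{core}
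\tr A_S\le Cd/\eta^3,\qquad x_j^\top(I+A_S)^{-1}x_j\le\eta^3\quad(j\in T).
\end{equation}
Write $W=W_1+W_2+W_3$, with independent Gaussian terms of covariances $\eta^4A_S$,
$(\eta-\eta^4)A_S$ and $\eta A_T$. We add these terms to $Y$ in turn.

By (F1), (F3) and (\ref{core}), adding $W_1$ increases the entropy by at most
$\eta^4\tr A_S\le C\eta d$.

The vector $\sum_{j\in S}b_jx_j+\epsilon+W_1$ has noise covariance $\Gamma_1=I+\eta^4A_S$, and
$\Gamma_1+A_S\preceq2\eta^{-4}\Gamma_1$. Theorem \ref{moderate}(i) applies to it, provided that
the constant $c$ in the lemma is small enough. By (F2), $J(Y+W_1)\preceq C(I+A_S)^{-1}$. By
(F3), adding $W_2$ therefore increases the entropy by at most
$C\eta\tr\{A_S(I+A_S)^{-1}\}\le C\eta d$.

Finally, let $Z=\sum_{j\in T}b_jx_j+\epsilon+W_1+W_2$. Its noise covariance is
$\Gamma_2=I+\eta A_S\succeq\eta(I+A_S)$, so by (\ref{core}) Result \ref{clt} applies with
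$\kappa=\eta^2$. By (F4) and (F5), adding $W_3$ increases the entropy by at most
\[
h(Z+W_3)-h(Z)\le\tfrac12\log\det\{I+\eta(\Gamma_2+A_T)^{-1}A_T\}+C\eta d .
\]
The first term on the right is at most $\eta\tr\{(I+A_T)^{-1}A_T\}\le\eta d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
We use the standardized model. Taking $C_0$ large ensures that $a$ and $a^2D$ are as small as
we require. For $1/2\le t\le1$ let $Y_t=\mu+\sqrt t\,\epsilon$, and let $R(t)$ and $R_D(t)$ be
the corresponding risks. Put $\eta=e^{-c_1/a^2}$ for a sufficiently small absolute $c_1>0$, and
let $W\sim N(0,\eta A)$ be independent.

The model $Y_t/\sqrt t$ has scale at most $\sqrt2a$ and effective dimension at most $2d$. By
Lemma \ref{smooth}, the function $\delta(t)=h(Y_t+W)-h(Y_t)$ takes values in $[0,C\eta d]$. By
(F2) and (F3),
\[
-2\delta'(t)=\tr\{J(Y_t)-J(Y_t+W)\}=\E\|s_{Y_t}(Y_t)-s_{Y_t+W}(Y_t+W)\|^2 .
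\]
We may therefore fix $t\in[1-\sqrt\eta,1]$ at which this quantity is at most $C\sqrt\eta\,d$.

The vector $Y_t+W$ has noise covariance $\Gamma=tI+\eta A$, and
$\Sigma=\Gamma+A\preceq2\eta^{-1}\Gamma$. Also $\tr(\Sigma^{-1}A\Sigma^{-1})\le4d$. Theorem
\ref{moderate}(ii) and the choice of $t$ give a polynomial map $P$ of degree at most $D$ with
\[
\E\|s_{Y_t}(Y_t)-P(Y_t+W)\|^2\le C\{(Ca^2D)^D+\sqrt\eta\}\,d .
\]
Averaging $P(y+W)$ over $W$ gives a polynomial in $y$ of degree at most $D$, and by Jensen's
inequality this does not increase the error. Since $\E(\mu\mid Y_t)=Y_t-t\,s_{Y_t}(Y_t)$ and
$R(t)\le R$, we obtain
\begin{equation}\label{att}
R_D(t)\le R+C\{(Ca^2D)^D+\sqrt\eta\}\,d .
\end{equation}

It remains to restore the noise level. Let $P_t$ attain $R_D(t)$. Gaussian convolution is
invertible on polynomials of degree at most $D$, so there is such a polynomial $\tilde P$ with
$\E\tilde P(y+\sqrt{1-t}\,\epsilon)=P_t(y)$. For fixed $\mu$, the Ornstein--Uhlenbeck operator
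with correlation $\sqrt t$ maps the function $\epsilon\mapsto\tilde P(\mu+\epsilon)-\mu$ to
$\epsilon\mapsto P_t(\mu+\sqrt t\,\epsilon)-\mu$. It multiplies the Hermite component of degree
$k$ by $t^{k/2}$, and so $R_D(t)\ge t^DR_D$. As $R_D\le R_1=d$, this gives
$R_D\le R_D(t)+D\sqrt\eta\,d$. Combining this with (\ref{att}) and $D\le a^{-2}$, we find
absolute constants $C_2,c_2$ such that
\[
R_D-R\le\{(C_2a^2D)^D+e^{-c_2/a^2}\}\,d .
\]
For $D=1$ and small $a$ this shows that $d\le2R$. Finally,
$(C_0a^2D)^D\ge\exp\{-1/(eC_0a^2)\}$ for every $D$. For large $C_0$, each of the two terms in
braces is therefore at most $(C_0a^2D)^D/4$, and the theorem follows.
\end{proof}

In the last two proofs we use the units of Section \ref{sec:low}, where $\sigma\ge1$. Write
$e=\sigma\epsilon$, $\rho=\exp(-2\pi^2\sigma^2)$ and $\lambda=2\pi\sigma^2\rho$. For every real $t$,
\begin{equation}\label{trig}
\E\cos2\pi(e_k+t)=\rho\cos2\pi t,\qquad \E\{e_k\sin2\pi(e_k+t)\}=\lambda\cos2\pi t .
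\end{equation}
We also have
\begin{equation}\label{ratio}
\sigma^2/(\sigma^2-\lambda^2)>1+\rho^2=1+\exp(-\pi^2/a^2).
\end{equation}

\begin{proof}[Proof of Result \ref{floor}]
Since $\mu$ is an integer, (\ref{trig}) shows that $Y-\lambda\sin2\pi Y$ has risk at most
$\sigma^2-\lambda^2$. Gaussian integration by parts gives
\[
\sigma^2-R_D=\sigma^4\sup_{P\ne0,\ \deg P\le D}\{\E P'(Y)\}^2/\E P(Y)^2 .
\]
Write $P$ as a polynomial in $(Y-p/2)/\sqrt p$. The moments of this variable converge to those
of a nondegenerate normal law, so the supremum is $O(1/p)$. Now apply (\ref{ratio}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
Take $m,n,q,B$ as in (LWE), and put $Q=qn$, $N_1=mQ^2$ and $N_2=(nN_1)^2$. The design consists of
$N_1$ copies of each column of $B/Q$ and $N_2$ copies of each coordinate vector. Its columns have
norm at most $1$, and $p$ is polynomial in $m$. The response is
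\[
Y=S+Bz/Q+e,
\]
where the coordinates of $S$ and $z$ are independent $\mathrm{Bin}(N_2,1/2)$ and
$\mathrm{Bin}(N_1,1/2)$ variables. We show that, on average over $B$, the Bayes risk is at most
$n\{\sigma^2-\lambda^2+o(1)\}$ and the risk of $\hat\mu$ is at least $n\{\sigma^2-o(1)\}$. By
(\ref{ratio}), for every large $m$ some $B$ then gives the required design.

\smallskip
\emph{The Bayes risk.}
For $z'\in\{0,\ldots,Q-1\}^m$ put $r(z')=Y-Bz'/Q$ and
\[
T_1(z')=\frac1n\sum_k\cos2\pi r_k(z'),\qquad T_2(z')=\frac1n\sum_ke_k\sin2\pi r_k(z').
\]
By (\ref{trig}), their means given $B$ and $z$ are $\rho\,\chi(z')$ and $\lambda\,\chi(z')$, where
\[
\chi(z')=\frac1n\sum_k\cos2\pi\{B(z-z')/Q\}_k .
\]
Conditionally, each is an average of $n$ independent uniformly sub-Gaussian variables. There are
$Q^m=\exp\{o(n)\}$ values of $z'$, so the largest deviation from these means has expectation
$o(1)$. Let $\hat z$ maximize $T_1$, which depends only on $X$ and $Y$. Since
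$\chi(z\bmod Q)=1$, we have $\E\chi(\hat z)\to1$ and hence $\E T_2(\hat z)\to\lambda$. The
estimator with coordinates $Y_k-\lambda\sin2\pi r_k(\hat z)$ therefore has average risk at most
$n\{\sigma^2-\lambda^2+o(1)\}$.

\smallskip
\emph{Polynomial time estimators.}
Write $e=e^{(1)}+e^{(2)}$, with independent $N(0,\sigma^2I/2)$ terms, and let $\mathrm{fr}$ denote
the coordinatewise fractional part. We make two changes, each of which moves the law of
$(B,Y,e^{(2)})$ by $o(1)$ in total variation.

First replace $Y$ by $S+\mathrm{fr}(Bz/Q+e)$. Shifting $S$ by an integer vector $k$ changes its
law by at most $\|k\|_1/\sqrt{N_2}$. The integer part of $Bz/Q+e$ is independent of $S$ and has
expected $\ell_1$ norm $O(mN_1)=o(\sqrt{N_2})$.

The response now depends on $z$ only modulo $Q$, and we replace this residue by a uniform one.
The nontrivial Fourier coefficients of each coordinate modulo $Q$ have modulus at most
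$\cos(\pi/Q)^{N_1}\le\exp(-m)$. The error is therefore at most $mQ\exp(-m)$.

Given a pair $(B,u)$ to be tested, draw independently $S$, $e^{(2)}$, a uniform
$z'\in\{0,\ldots,Q-1\}^m$ and $e'\sim N(0,(\sigma^2/2-1/4)I)$. Form
\[
Y'=S+\mathrm{fr}(u+Bz'/Q+e'+e^{(2)}).
\]
If $u=Bw/q+e_0\bmod1$, then $nw+z'$ is uniform modulo $Q$. In this case the law of
$(B,Y',e^{(2)})$ is within $o(1)$ of that of $(B,Y,e^{(2)})$. If $u$ is uniform, then $e^{(2)}$
is independent of $(B,Y')$.

Let $\nu(y)$ be the unit vector in the direction of $y-\hat\mu(X,y)$, or zero if that vector
vanishes. Consider the polynomial time test $|\nu(Y')^\top e^{(2)}|>n^{1/4}$. When $u$ is uniform,
this event has probability $o(1)$. By (LWE), it has probability $o(1)$ in the other case too. Thus
$\nu(Y)^\top e^{(2)}=o_P(\sqrt n)$ in the regression model. Exchanging $e^{(1)}$ and $e^{(2)}$
leaves $X$ and $Y$ unchanged, so the same holds for $e^{(1)}$ and hence for $e$. It follows that
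\[
\|\hat\mu-\mu\|^2=\|e-(Y-\hat\mu)\|^2\ge\|e\|^2-\{\nu(Y)^\top e\}^2=n\{\sigma^2-o_P(1)\}.
\]
The loss is nonnegative, so its expectation is at least $n\{\sigma^2-o(1)\}$.
\end{proof}

\end{document}
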